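# A Short Proof of the Slope Convergence Rate in Hybrid Functional and Varying Coefficient Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ding, Zhang and Zhang (2018) derived the convergence rate of a principal component quantile estimator of the slope in a model with functional and varying coefficient terms. We give a short, self-contained proof of their rate theorem. It assumes polynomially decaying eigenvalues and slope coefficients, smooth varying coefficients, fourth moments of the covariates, an error density that is positive near zero, and a functional covariate that is centred given the scalar ones. It needs no eigenvalue spacing and allows a rougher slope. Like the original argument, it needs the conditional design matrix of the scalar covariates to be uniformly nonsingular, and an example shows that pointwise nonsingularity is not enough. Under further regularity conditions and for bandwidths of order at most $n^{-1/5}$, the same tools give the asymptotic normality of the varying coefficient estimators at interior points.

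**Key words and phrases:** *Contraction inequality, convergence rate, functional principal components, quantile regression, varying coefficient.*

**AMS 2000 Subject Classifications:** *Primary* **62G05**, *Secondary* **62G20**.

**Short title:** *A Short Proof for Hybrid Quantile Regression*

## 1 Introduction

Many regression problems have both a curve and several scalars as covariates. Ding et al. (2018) studied a quantile model for such data, in which the curve enters linearly and the scalars have coefficients that vary with an index variable. Their main theorem says that the slope estimator built on empirical principal components converges at the rate which Hall and Horowitz (2007) showed to be minimax in functional linear regression.

The difficulty is that the loss is not smooth, while the regressors are estimated from the sample and grow in number. Ding et al. (2018) handle this with expansions of individual eigenfunctions, bounds on empirical Gram matrices and on the largest regressor, and a covering argument with Bernstein's inequality. Kato (2012) had treated the model without varying coefficients by conditional maximal inequalities for the estimated scores; he also covered discretely observed curves and ranges of quantile levels, which we do not. Related partially linear models were considered by Lu et al. (2014) and Tang and Cheng (2014). Eigenvalue spacing is assumed by Ding et al. and by Kato, and also in the recent least squares theory of Yan and Yao (2026).

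Other work is closer to ours in method. Li et al. (2021) and Zhou et al. (2022) analysed penalized functional quantile regression in reproducing kernel Hilbert spaces, where no basis is estimated. Peng et al. (2024) analysed penalized Huber regression in the regularized covariance norm that we use below. Dicker et al. (2017) obtained least squares rates for principal component regression without spacing, and Della Vecchia et al. (2020) studied Lipschitz losses on random subspaces. Our individual tools are also known. They are symmetrization and contraction (Ledoux and Talagrand, 1991), localization by convexity (van de Geer, 2002), the Rademacher bound for an ellipsoid (Mendelson, 2002), a higher moment correction to the curvature of the check loss (as in Belloni and Chernozhukov, 2011), and the identity behind the theorem of Davis and Kahan (1970).

In this paper we combine these tools so that the estimated regressors never enter the empirical process. We bound that process on one *nonrandom* ellipsoid in the whole parameter space. The estimated basis then only selects an affine subspace, and a single operator norm bound shows that this subspace passes near the truth and that the risk is curved along it. No eigenfunction expansion, covering argument, bound on the largest regressor or Gram matrix of the piecewise polynomials is needed. The proof of the rate consists of two short lemmas, both proved in full, and a convexity argument.

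Section 2 recalls the estimators. Section 3 states the results and compares their conditions with the original ones. Section 4 concludes, and the proofs are in the Appendix.

## 2 Model and Estimation

### 2.1 Model

Fix $\tau\in(0,1)$ and omit it from subscripts. Let $\boldsymbol W=(1,\boldsymbol X^T)^T$ with $\boldsymbol X\in\mathbb R^p$, and collect the baseline function and the varying coefficients in $\boldsymbol a=(\alpha_0,\boldsymbol\alpha^T)^T$. We observe $n$ independent copies of $(Y,\boldsymbol X,U,Z)$, where

$$Y=\boldsymbol W^T\boldsymbol a(U)+\langle\beta,Z\rangle+\varepsilon. \tag{1}$$

Here $U\in[u_l,u_r]$, the functions $Z$ and $\beta$ belong to $L^2(I)$ for a compact interval $I$, $\mathrm EZ=0$, and the conditional $\tau$th quantile of $\varepsilon$ is zero. The covariance operator $\Gamma=\mathrm E(Z\otimes Z)$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots>0$ and a complete orthonormal system of eigenfunctions $\phi_j$. Write $b_j=\langle\beta,\phi_j\rangle$.

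### 2.2 Estimation

Let $(\hat\lambda_j,\hat\phi_j)$ be the ordered eigenpairs of $\hat\Gamma=n^{-1}\sum_iZ_i\otimes Z_i$. Split $[u_l,u_r]$ into $N$ equal subintervals, and let $\mathcal S$ be the space of $\mathbb R^{p+1}$-valued functions that are polynomials of degree at most $\tilde q$ on each of them. Put $\rho(s)=s\{\tau-I(s<0)\}$. The slope estimator $\hat\beta$ is the first component of any minimizer of

$$\sum_{i=1}^n\rho\big(Y_i-\boldsymbol W_i^T\boldsymbol g(U_i)-\langle b,Z_i\rangle\big),\qquad (b,\boldsymbol g)\in\operatorname{span}(\hat\phi_1,\dots,\hat\phi_m)\times\mathcal S. \tag{2}$$

Given a kernel $K$ and a bandwidth $h$, the estimator $\hat{\boldsymbol a}(u)$ is the first component of any minimizer $(\boldsymbol a_0,\boldsymbol a_1)$ of

$$\sum_{i=1}^n\rho\big(Y_i-\boldsymbol W_i^T\{\boldsymbol a_0+\boldsymbol a_1(U_i-u)\}-\langle\hat\beta,Z_i\rangle\big)K\{(U_i-u)/h\}. \tag{3}$$

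These are the estimators of Ding et al. (2018), written without coordinates.

## 3 Asymptotic Properties

Let $F$ and $f$ be the distribution function and density of $\varepsilon$ given $(\boldsymbol X,U,Z)$, with the conditioning variables suppressed. Let $f_U$ be the density of $U$, and define

$$\boldsymbol H(u)=\mathrm E(\boldsymbol W\boldsymbol W^T\mid U=u),\qquad \boldsymbol G(u)=\mathrm E\{f(0)\boldsymbol W\boldsymbol W^T\mid U=u\}.$$

Put $\mu_2=\int t^2K(t)\,dt$ and $\nu_0=\int K^2(t)\,dt$. The symbol $\|\cdot\|$ denotes the Euclidean, $L^2$ or operator norm. The letters $c$ and $C$ denote positive constants that may change from line to line.

The rate theorem uses the following conditions.

**(A1)** $\mathrm E\|\boldsymbol X\|^4<\infty$. On $[u_l,u_r]$, both $f_U$ and the smallest eigenvalue of $\boldsymbol H$ are at least $c$.

**(A2)** $F(0)=\tau$, and there is a constant $\delta>0$ such that $c\le f(s)\le C$ for $|s|\le\delta$.

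**(A3)** $\mathrm E\|Z\|^4<\infty$ and $\mathrm E(Z\mid U,\boldsymbol X)=0$.

**(A4)** $\lambda_j\asymp j^{-\beta_1}$ and $|b_j|\le Cj^{-\beta_2}$, where $\beta_1>1$ and $\beta_2>(\beta_1+1)/2$.

**(A5)** The $\tilde q$th derivative of $\boldsymbol a$ is Hölder continuous of order $\varsigma\in(0,1]$, and $q=\tilde q+\varsigma\ge(\beta_1+2\beta_2-1)/2$.

**(A6)** $m\asymp N\asymp n^{1/(\beta_1+2\beta_2)}$.

For asymptotic normality at a point $u$ we add three more.

**(A7)** $f$ is Lipschitz with a nonrandom constant, $\mathrm E(\langle b,Z\rangle^2\mid U,\boldsymbol X)\le C\langle b,\Gamma b\rangle$ for all $b$, and $\beta_1+2\beta_2>10$.

**(A8)** $K$ is a bounded symmetric density with compact support, $nh\to\infty$, and $nh^5=O(1)$.

**(A9)** The point $u$ is interior, $f_U$, $\boldsymbol G$ and $\boldsymbol H$ are continuous at $u$, and $\mathrm E(\|\boldsymbol X\|^3\mid U=u')$ is bounded for $u'$ near $u$.

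**Remark 1** Conditions C1–C11 of Ding et al. (2018) imply A1–A7, with their C11 (nonsingularity of $\boldsymbol G$) understood uniformly in $u$. Indeed, A1 follows from C1, C3, C9 and C11, because $\boldsymbol G\le C\boldsymbol H$. Condition A2 follows from the bounds on $f(0)$ and $f'$ in C3, A3 from C4 and C10, A4–A6 from C5–C8, and A7 from C3, C6 and C10. Uniformity in C11 is automatic if $\boldsymbol G$ is continuous. The original proof relies on it when inverting a Gram matrix in its Lemma A.5, and Proposition 1 below shows that the theorem is false without it.

**Theorem 1.** *Under A1–A6,*

$$\int_I\{\hat\beta(t)-\beta(t)\}^2dt=O_p\Big(n^{-\frac{2\beta_2-1}{\beta_1+2\beta_2}}\Big). \tag{4}$$

*Moreover, $\langle\hat\beta-\beta,\Gamma(\hat\beta-\beta)\rangle=O_p(m/n)$.*

**Theorem 2.** *Under A1–A9,*

$$\sqrt{nh}\Big\{\hat{\boldsymbol a}(u)-\boldsymbol a(u)-\frac{\mu_2h^2}{2}\boldsymbol a''(u)\Big\}\xrightarrow{\mathscr L}N\Big(\boldsymbol 0,\frac{\nu_0\tau(1-\tau)}{f_U(u)}\boldsymbol G^{-1}(u)\boldsymbol H(u)\boldsymbol G^{-1}(u)\Big). \tag{5}$$

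**Proposition 1.** *There is a model satisfying A1–A6, except that $\boldsymbol H(u)$ and $\boldsymbol G(u)$ are only nonsingular at each $u$, in which (4) fails. It also satisfies C1–C11 of Ding et al. (2018) with C11 read pointwise.*

**Remark 2** Theorem 1 contains Theorem 1 of Ding et al. (2018). It dispenses with their spacing condition on $\lambda_j-\lambda_{j+1}$, their kurtosis bound for each principal score, and the condition $\mathrm E(\boldsymbol X\mid U)=0$. It also replaces $\beta_2>8+3\beta_1/2$ by $\beta_2>(\beta_1+1)/2$. For comparison, Kato (2012) requires $\beta_2>1+\beta_1/2$.

**Remark 3** Theorem 2 has the conclusion of their Theorem 2, but A9 and $nh^5=O(1)$ are not among the hypotheses printed there, and we do not claim (5) without them. The original argument also needs restrictions of this kind. Its kernel expansions presuppose local regularity, and the remainder $o(h^2)$ in its equation (24) must stay negligible after multiplication by $\sqrt{nh}$.

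## 4 Conclusion

Under A1–A6, the rate of the quantile slope estimator follows from one bound on a fixed ellipsoid and one bound on $\|\hat\Gamma-\Gamma\|$. Under A7–A9 as well, the ellipsoid bound shows that estimating the slope has no first-order effect on the local linear step. The estimators are unchanged, so we refer to Ding et al. (2018) for numerical results.

## Appendix

Put $\lambda=\lambda_m$ and $r=(m/n)^{1/2}$. Since $\lambda\asymp m^{-\beta_1}$ and $n\asymp m^{\beta_1+2\beta_2}$, conditions A4–A6 give

$$r^2/\lambda\asymp m^{1-2\beta_2},\qquad r/\lambda\to0,\qquad N\le C/\lambda,\qquad N^{-q}\le Cr, \tag{6}$$

and

$$\sum_{j\ge1}\frac{\lambda_j}{\lambda_j+\lambda}\le m+\lambda^{-1}\sum_{j>m}\lambda_j\le Cm. \tag{7}$$

Let $Q$ be the orthogonal projection onto the complement of $\operatorname{span}(\hat\phi_1,\dots,\hat\phi_m)$, and let $\Delta=\hat\Gamma-\Gamma$. The Hilbert–Schmidt norm of $\Delta$ has second moment at most $\mathrm E\|Z\|^4/n$. Hence $\|\Delta\|=O_p(n^{-1/2})$, and by (6) the event $\Omega_n=\{\|\Delta\|\le\lambda/4\}$ has probability tending to one.

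**Lemma A.1.** *Assume A3, A4 and A6. On $\Omega_n$, every $b\in L^2(I)$ satisfies*

$$\langle Qb,\Gamma Qb\rangle\le2\lambda\|Qb\|^2,\qquad \lambda\|b\|^2\le2\langle b,\Gamma b\rangle+2\lambda\|Qb\|^2. \tag{8}$$

*Moreover, $\lambda\|Q\beta\|^2=O_p(r^2)$.*

**Proof.** Work on $\Omega_n$. The min–max principle gives $|\hat\lambda_m-\lambda|\le\lambda/4$. Thus $\hat\Gamma$, which commutes with $Q$, is at most $5\lambda/4$ on the range of $Q$ and at least $3\lambda/4$ on its kernel. This gives the first inequality in (8). The second follows from

$$\langle b,\Gamma b\rangle\ge\tfrac34\lambda\big(\|b\|^2-\|Qb\|^2\big)-\tfrac14\lambda\|b\|^2.$$

Next, the identity $\lambda_jQ\phi_j=\hat\Gamma Q\phi_j-Q\Delta\phi_j$ yields $(\lambda_j-5\lambda/4)\|Q\phi_j\|\le\|\Delta\|$. So $\|Q\phi_j\|\le2\|\Delta\|/\lambda_j$ whenever $\lambda_j\ge3\lambda$. Such indices satisfy $j\le m$, and by A4 all other indices satisfy $j\ge cm$. Since $|b_j|/\lambda_j\le Cj^{(\beta_1-1)/2}$,

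$$\|Q\beta\|\le2\|\Delta\|\sum_{j\le m}\frac{|b_j|}{\lambda_j}+\Big(\sum_{j\ge cm}b_j^2\Big)^{1/2}\le C\|\Delta\|m^{(\beta_1+1)/2}+Cm^{1/2-\beta_2}.$$

Both terms are $O_p(r/\sqrt\lambda)$. ∎

The second lemma is the standard symmetrization and contraction bound. We include its proof, whose contraction step follows Meir and Zhang (2003).

**Lemma A.2.** *Let $O,O_1,\dots,O_n$ be independent and identically distributed. Let $\theta\mapsto T_\theta(O)$ be a continuous linear functional on a separable Hilbert space with norm $\|\cdot\|_*$ and orthonormal basis $(e_k)$, and suppose $d=\sum_k\mathrm ET_{e_k}^2(O)<\infty$. Let $\ell_\theta(O)=\varphi(O,T_\theta(O))$, where $\varphi(O,\cdot)$ is 1-Lipschitz and vanishes at zero. Then, for $s>0$,*

$$\mathrm E\sup_{\|\theta\|_*\le s}\Big|\frac1n\sum_{i=1}^n\ell_\theta(O_i)-\mathrm E\ell_\theta(O)\Big|\le4s\sqrt{d/n}.$$

**Proof.** All suprema are over the ball of radius $s$. Since $\ell_0=0$, the two one-sided suprema are nonnegative, and it suffices to bound the mean of each by $2s\sqrt{d/n}$.

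Replace $\mathrm E\ell_\theta$ by an average over an independent copy of the sample, apply Jensen's inequality, and swap each pair of observations at random. This bounds either mean by $2n^{-1}\mathrm E\sup_\theta\sum_i\sigma_i\ell_\theta(O_i)$, where the $\sigma_i$ are independent random signs.

For bounded real functions $A_\theta$ and $t_\theta$ and a 1-Lipschitz function $\varphi$,

$$\begin{aligned}\sup_\theta\{A_\theta+\varphi(t_\theta)\}+\sup_\theta\{A_\theta-\varphi(t_\theta)\}&\le\sup_{\theta,\theta'}\{A_\theta+A_{\theta'}+|t_\theta-t_{\theta'}|\}\\&=\sup_\theta\{A_\theta+t_\theta\}+\sup_\theta\{A_\theta-t_\theta\}.\end{aligned}$$

Applying this to one sign at a time, conditionally on everything else, replaces each $\ell_\theta(O_i)$ by $T_\theta(O_i)$. Finally,

$$\mathrm E\sup_\theta\sum_i\sigma_iT_\theta(O_i)=s\,\mathrm E\Big[\sum_k\Big\{\sum_i\sigma_iT_{e_k}(O_i)\Big\}^2\Big]^{1/2}\le s\sqrt{nd}.\qquad∎$$

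### Proof of Theorem 1

For $\theta=(b,\boldsymbol g)\in L^2(I)\times\mathcal S$, define $T_\theta=\langle b,Z\rangle+\boldsymbol W^T\boldsymbol g(U)$ and the nonrandom Hilbert norm

$$\|\theta\|_*^2=\mathrm ET_\theta^2+\lambda\|b\|^2=\langle b,(\Gamma+\lambda)b\rangle+\mathrm E\{\boldsymbol W^T\boldsymbol g(U)\}^2.$$

The cross term vanishes by A3. Expectations indexed by $\theta$ are always computed with $\theta$ held fixed.

Let $\boldsymbol a_n\in\mathcal S$ be the piecewise Taylor approximation of $\boldsymbol a$, and put $e=\boldsymbol W^T(\boldsymbol a_n-\boldsymbol a)(U)$. By A5 and (6), $|e|\le Cr\|\boldsymbol W\|$. The candidate $(\beta+b,\boldsymbol a_n+\boldsymbol g)$ has residual $\varepsilon-e-T_\theta$. Let $L_n(\theta)$ and $L(\theta)$ be the sample mean and the expectation of

$$\ell_\theta=\rho(\varepsilon-e-T_\theta)-\rho(\varepsilon-e).$$

Problem (2) amounts to minimizing the convex function $L_n$ over the affine space $\mathcal F=\{\theta:Qb=-Q\beta\}$. Any minimizer $\hat\theta$ has first component $\hat\beta-\beta$. By (6), both claims follow once we show that $\|\hat\theta\|_*=O_p(r)$.

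*Step 1: the affine space.* The point $\theta_0=(-Q\beta,\boldsymbol 0)$ lies in $\mathcal F$, and $\|\theta_0\|_*^2\ge\lambda\|Q\beta\|^2$. Lemma A.1 gives $\|\theta_0\|_*=O_p(r)$ and, on $\Omega_n$,

$$\|\theta\|_*^2\le3\,\mathrm ET_\theta^2+2\|\theta_0\|_*^2\qquad\text{for all }\theta\in\mathcal F. \tag{9}$$

*Step 2: the risk.* Define

$$\Phi(t)=\mathrm E\{\rho(\varepsilon-t)-\rho(\varepsilon)\mid\boldsymbol X,U,Z\}=\int_0^t\{F(s)-\tau\}\,ds.$$

By A2, $\Phi(t)\asymp t^2$ for $|t|\le\delta$, and $0\le\Phi(t)\le|t|$ for all $t$. Hence

$$c(t^2-t^4/\delta^2)\le\Phi(t)\le Ct^2\qquad\text{for all }t.$$

Equivalence of norms for polynomials of fixed degree, followed by A1 and (6), gives

$$\sup_u\|\boldsymbol g(u)\|^2\le CN\int\|\boldsymbol g(u)\|^2du\le C\|\theta\|_*^2/\lambda.$$

Also $\|b\|^2\le\|\theta\|_*^2/\lambda$. The fourth moment conditions therefore give $\mathrm ET_\theta^4\le C\|\theta\|_*^4/\lambda^2$. Since $L(\theta)=\mathrm E\Phi(e+T_\theta)-\mathrm E\Phi(e)$, we obtain, for every $\theta$,

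$$c\,\mathrm ET_\theta^2-Cr^2-C\|\theta\|_*^4/\lambda^2\le L(\theta)\le C(r^2+\|\theta\|_*^2). \tag{10}$$

*Step 3: the fluctuation.* An orthonormal basis for $\|\cdot\|_*$ consists of the vectors $((\lambda_j+\lambda)^{-1/2}\phi_j,\boldsymbol 0)$ and an orthonormal basis of $\{0\}\times\mathcal S$. In Lemma A.2 we thus have $d=\sum_j\lambda_j/(\lambda_j+\lambda)+\dim\mathcal S\le Cm$, by (7). So for every $M>0$,

$$D_n=\sup_{\|\theta\|_*\le Mr}|L_n(\theta)-L(\theta)|\qquad\text{satisfies}\qquad\mathrm ED_n\le CMr^2. \tag{11}$$

*Step 4: convexity.* Fix $\gamma>0$. Choose $A$ so that, for large $n$, $\Omega_n$ occurs and $\|\theta_0\|_*\le Ar$ with probability at least $1-\gamma$. Let $M>A$. By (11), $D_n\le CMr^2/\gamma$ with probability at least $1-\gamma$. On both events, (9) and (10) show that every $\theta\in\mathcal F$ with $\|\theta\|_*=Mr$ satisfies

$$L_n(\theta)-L_n(\theta_0)\ge L(\theta)-L(\theta_0)-2D_n\ge r^2\big\{cM^2-C(1+A^2)-CM/\gamma-CM^4(r/\lambda)^2\big\}.$$

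Here $c$ and $C$ do not depend on $M$, $A$ or $\gamma$. Since $r/\lambda\to0$, the right side is positive for a large fixed $M$ and all large $n$.

If $\|\hat\theta\|_*>Mr$, the segment from $\theta_0$ to $\hat\theta$ contains such a point $\theta$. Convexity then gives $L_n(\theta)\le L_n(\theta_0)$, a contradiction. Hence $P(\|\hat\theta\|_*>Mr)\le2\gamma$ for large $n$. ∎

### Proof of Theorem 2

We use the following result of Hjort and Pollard (2011). Suppose that convex random functions on a fixed Euclidean space satisfy $\Lambda_n(v)=\frac12v^TJv-v^TV_n+o_p(1)$ for each $v$, where $J$ is positive definite and $V_n=O_p(1)$. Then their minimizers equal $J^{-1}V_n+o_p(1)$.

For a generic observation and $v\in\mathbb R^{2p+2}$, put

$$\begin{gathered}\omega=K\{(U-u)/h\},\qquad \boldsymbol W^*=(\boldsymbol W^T,\boldsymbol W^T(U-u)/h)^T,\qquad \eta=v^T\boldsymbol W^*/\sqrt{nh},\\ s=\boldsymbol W^T\{\boldsymbol a(U)-\boldsymbol a(u)-\boldsymbol a'(u)(U-u)\},\end{gathered}$$

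and define

$$\Lambda_n(v,b)=\sum_i\omega_i\big\{\rho(\varepsilon_i+s_i-\langle b,Z_i\rangle-\eta_i)-\rho(\varepsilon_i+s_i-\langle b,Z_i\rangle)\big\}.$$

By (3), the convex function $\Lambda_n(\cdot,\hat\beta-\beta)$ has a minimizer whose first block is $\sqrt{nh}\{\hat{\boldsymbol a}(u)-\boldsymbol a(u)\}$.

Fix $v$. Conditions A5 and A7 make $\boldsymbol a$ twice continuously differentiable. Where $\omega\ne0$ we thus have $|s|\le Ch^2\|\boldsymbol W\|$ and $|\eta|\le C(nh)^{-1/2}\|\boldsymbol W\|$. By A9, $\mathrm E\omega\|\boldsymbol W\|^3\le Ch$. Also $f\le C$, because $f$ is a Lipschitz density.

*Step 1: removing $\hat\beta$.* By Theorem 1, $\hat\beta-\beta$ lies in $\mathcal B=\{b:\langle b,(\Gamma+\lambda)b\rangle\le M^2r^2\}$ with probability arbitrarily close to one when $M$ is large.

Each summand of $\Lambda_n(v,b)-\Lambda_n(v,0)$ is a 1-Lipschitz function of $\omega\langle b,Z\rangle$ that vanishes at zero, because two values of $\rho'$ differ by at most one. Apply Lemma A.2 with $T_b=\omega\langle b,Z\rangle$, for which $d\le Chm$ by A7 and (7). Uniformly on $\mathcal B$, the difference is then within $O_p(r\sqrt{nhm})=O_p(m\sqrt h)$ of its mean.

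Since $\Phi''=f\le C$, that mean is at most

$$Cn\,\mathrm E\omega|\eta\langle b,Z\rangle|\le Cn(\mathrm E\omega\eta^2)^{1/2}(\mathrm E\omega\langle b,Z\rangle^2)^{1/2}\le CM\sqrt{mh}$$

in absolute value. Conditions A6–A8 give $m^2h\to0$. Therefore $\Lambda_n(v,\hat\beta-\beta)=\Lambda_n(v,0)+o_p(1)$.

*Step 2: the known slope problem.* This part is the usual local quantile calculation; compare Kai et al. (2011). Integrating $\rho'$, as in Knight (1998), gives $\Lambda_n(v,0)=-v^TS_n+R_n$, where

$$S_n=\frac1{\sqrt{nh}}\sum_i\omega_i\boldsymbol W_i^*\{\tau-I(\varepsilon_i<0)\},\qquad R_n=\sum_i\omega_i\int_{-s_i}^{\eta_i-s_i}\{I(\varepsilon_i<t)-I(\varepsilon_i<0)\}\,dt.$$

The integral is at most $|\eta_i|I(|\varepsilon_i|\le|s_i|+|\eta_i|)$ in absolute value. Hence

$$\operatorname{Var}R_n\le Cn\,\mathrm E\omega\eta^2(|s|+|\eta|)=O\{h^2+(nh)^{-1/2}\}\to0.$$

Since $f$ is Lipschitz,

$$\mathrm ER_n=n\,\mathrm E\omega f(0)(\eta^2/2-\eta s)+O\{n\,\mathrm E\omega|\eta|(\eta^2+s^2)\},$$

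and the remainder is $O\{(nh)^{-1/2}+\sqrt{nh}\,h^4\}=o(1)$. Taylor's formula for $s$, together with A8 and A9, now gives $R_n=\frac12v^TJv-v^Td_n+o_p(1)$, where

$$J=f_U(u)\begin{pmatrix}\boldsymbol G(u)&0\\0&\mu_2\boldsymbol G(u)\end{pmatrix},\qquad d_n=\frac{\sqrt{nh^5}\,\mu_2f_U(u)}2\begin{pmatrix}\boldsymbol G(u)\boldsymbol a''(u)\\\boldsymbol 0\end{pmatrix}.$$

The matrix $J$ is positive definite by A1 and A2, and $S_n+d_n=O_p(1)$. So the minimizer is $J^{-1}(S_n+d_n)+o_p(1)$. The summands of $S_n$ are centred, and their third absolute moments add up to $O\{(nh)^{-1/2}\}$. By Lyapunov's theorem, the first block of $S_n$ converges in law to $N(\boldsymbol 0,\tau(1-\tau)\nu_0f_U(u)\boldsymbol H(u))$. This proves (5). ∎

### Proof of Proposition 1

This example is not used in the proofs above.

*The model.* Take $\tau=1/2$, $p=1$, $\boldsymbol a=\boldsymbol 0$ and $\beta=0$. Take any $\beta_1,\beta_2,\tilde q$ allowed by C5–C7, and $m=N=\lfloor n^{1/(\beta_1+2\beta_2)}\rfloor$. Let $U$ be uniform on $[0,1]$. Let $Z=\sum_jj^{-\beta_1/2}\zeta_j\phi_j$, where the $\zeta_j$ are independent random signs, independent of $(U,X)$. Then $\|Z\|$ is constant.

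Choose sample sizes $n_k$ whose values $N_k$ of $N$ satisfy $N_1\ge3$ and $N_{k+1}\ge2N_k$. The intervals $A_k=[1/N_k,2/N_k)$ are disjoint, and $A_k$ is one of the subintervals used when $n=n_k$. Let $X$ be symmetric given $U$, with $|X|=1$ outside these intervals. On $A_k$, let $|X|=1$ with probability $N_k/n_k$, in which case we call the observation *marked*, and let $|X|=1/n_k$ otherwise.

A marked observation in $A_k$ has error law $\frac12N(0,1)+\frac14N(n_k,1)+\frac14N(-n_k,1)$. Every other observation has error distribution function $F_+$ or $F_-$ according to the sign $\zeta_1$. Here $F_\pm(t)=F_0(t)\mp c_0t^2e^{-t^2}$, where $F_0$ is standard normal and $c_0>0$ is small. Thus $D=F_--F_+$ is positive except at zero. The stated conditions hold by inspection, with $\boldsymbol G(u)$ and $\boldsymbol H(u)$ diagonal and positive definite.

Suppose that (4) holds, and let $n=n_k\to\infty$. Then $w=\|Z\|\|\hat\beta\|=o_p(1/N)$. Let $(g_0,g_1)\in\mathcal S$ be the fit in (2), and write $t=g_0(U)+Xg_1(U)$. By optimality there are numbers $s_i\in[-1,1]$, equal to the sign of the $i$th residual when it is nonzero, such that $(s_i)$ is orthogonal to every regressor.

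*The fit on $A_k$ has error of order one.* With probability tending to $1/(2e)$, the interval $A_k$ contains exactly one marked observation, and its error satisfies $n/2\le|\varepsilon|\le2n$. Work on this event, discarding events of vanishing probability. Since $\sum_{U_i\in A_k}s_iX_i=0$, the marked observation has $|s_i|<1$, so its residual is zero. Therefore

$$R=\sup_{A_k}(|g_0|+|g_1|/n)\ge1/3.$$

Now compare the fit with the one that, on $A_k$, has $g_0=0$ and a constant $g_1$ interpolating the marked observation. This constant is at most $3n$ in absolute value. Optimality gives $\sum|t_i|\le\sum(2|\varepsilon_i|+2w+3)$, with both sums over the unmarked observations in $A_k$.

After $A_k$ is rescaled to $[0,1]$, the law of $(U,nX,\varepsilon)$ for these observations does not depend on $k$, and their number tends to infinity. The law of large numbers holds uniformly on the unit sphere of the fixed finite-dimensional space of pairs $(g_0,g_1/n)$. It shows that the average of $|t_i|$ is at least $cR$, so $R\le C$. By compactness of $\{1/3\le R\le C\}$, a new observation satisfies

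$$\mathrm E\{D(t)I(\text{unmarked})\}\ge c/N, \tag{12}$$

with the fit held fixed.

*This biases the slope.* The eigenvalue $\lambda_1=1$ is simple, so $\|\hat\phi_1-\phi_1\|=O_p(n^{-1/2})$ for a suitable choice of sign. Orthogonality of $(s_i)$ to the first estimated score then gives $n^{-1}\sum_is_i\zeta_{i1}=O_p(n^{-1/2})$. On the other hand,

$$s_i\zeta_{i1}\ge2I\{\zeta_{i1}(\varepsilon_i-t_i)>w\}-1.$$

As $(g_0,g_1,w)$ varies, these are indicators of half-spaces in dimension $O(N)$. By the Vapnik–Chervonenkis inequality, their sample means are uniformly within $O_p\{(N\log n/n)^{1/2}\}=o_p(1/N)$ of their expectations.

Given $(U,X)$, the right side has expectation $F_-(t-w)-F_+(t+w)\ge D(t)-Cw$ for an unmarked observation, and at least $-Cw$ for a marked one. With (12), this gives $c/N\le Cw+o_p(1/N)$ on an event whose probability stays away from zero. That contradicts $w=o_p(1/N)$. ∎
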